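# Distributed Optimization over Noisy Time-Varying Networks: What Feedback Is Worth

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how much feedback speeds up distributed optimization over a noisy time-varying network. The $n$ agents minimize an average of smooth, strongly convex functions on $\mathbb R^d$ over an unknown doubly stochastic network with relaxation time $\chi$. Each agent broadcasts one bit per round. Links do not identify the sender, and they flip bits with probability $(1-1/\sigma)/2$. Senders learn what was received through feedback that errs with probability $p$. Suppose that the condition number is bounded, $\sigma\ge2$, and $n,\chi,1/\epsilon$ exceed absolute constants. We show that the optimal number of rounds for mean-square error $\epsilon$, over all algorithms and codes, is**
$$d\sigma^2\chi\Big[1+p\chi\Big(1+\min\Big\{n,\frac1{n\epsilon}\Big\}\Big)\Big]\ln\frac1\epsilon$$
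**up to factors polylogarithmic in $n,d,\chi,\sigma$. Hence, for $\epsilon\le n^{-2}$ and up to these factors, exact feedback is worth a factor of $n\chi$, and this gain survives in full only if $p\lesssim1/(n\chi)$.**

## I. Introduction

Agents that jointly fit a model or estimate a signal often communicate over links that come and go and that distort what they carry. Reisizadeh, Touri, and Mohajer studied two versions of this problem for strongly convex losses. When the sender does not see the distortion, their two-time-scale method has mean-square error $\mathcal O(T^{-1/2})$ after $T$ iterations [2]. When the distortion comes from a quantizer whose output is fed back, they obtain $\mathcal O(T^{-1})$, and conclude that imperfect information with feedback is as good as perfect information [1].

Both rates are upper bounds for particular algorithms. Moreover, the method of [1] needs a fine quantizer, and it delivers every message to every potential neighbor, even while the link has weight zero. These results leave open whether feedback helps the *best* algorithm at all. Classical results suggest that it should not. Feedback does not increase the capacity of a memoryless channel [3]. On a fixed, known graph whose links are received separately, noise can be coded away without feedback, at a slowdown logarithmic in the degree [4]. We show that time-varying networks behave differently, and we determine by how much.

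**Related Works.** With exact messages, first-order methods on time-varying networks need $\Theta(\chi\sqrt\kappa\ln(1/\epsilon))$ exchanges of $d$-dimensional vectors, where $\kappa$ is the condition number [5]. Compression over noiseless links has been handled by error feedback [6] and by modulo quantization [7]. Computation with noiseless one-bit messages in dynamic networks is studied in [8]. For noisy links, stochastic approximation and robust gradient tracking give errors of order $1/T$ [9], [10]. Tree codes give exponentially fast consensus on fixed erasure networks [11]. Information-theoretic lower bounds for fixed noisy networks appear in [12].

The closest converse known to us is due to Boczkowski, Natale, Feinerman, and Korman [13]. They show that spreading a rumor through noisy, anonymous, uniformly random meetings takes time linear in $n$. Their bound does not address feedback, slow mixing, or accuracy.

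**Contributions.** We characterize the optimal number of rounds in the model of Section II, up to logarithmic factors, jointly in the network size, relaxation time, link noise, feedback error, dimension, and accuracy. The characterization is for bounded condition number. The converse allows arbitrary coding, and it already holds on bounded-degree networks that meet the connectivity assumption of [1]. We also give an upper bound with the accelerated dependence $\sqrt\kappa$.

Several tools come from earlier work. Sum-preserving quantized gossip and its size-independent noise bound on fixed graphs are from [14], and zooming is from [15]. Our coding layer combines Schulman's backspace protocol [16], linear tree codes [11], and the use of a common linear code to compute sums [17]. The second-moment calculation in the converse is related to the square-root law of covert communication [18].

**Notation and Basic Terminology.** Vectors are columns, $\|\cdot\|$ is the Euclidean or operator norm, and $\bar x$ is the mean of the entries of $x\in\mathbb R^n$. The letters $c,C$ denote positive absolute constants that may change from line to line. For a doubly stochastic matrix $W$, let
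$$\mathcal E_W(x)=\tfrac12\sum_{i,j}W_{ij}(x_i-x_j)^2=\|x\|^2-x^TWx .$$
We write $\mathcal E_t$ for $\mathcal E_{W(t)}$. Information is measured in nats.

## II. Problem Setup and Main Results

### A. Problem Setup

Each of $n\ge2$ agents holds a function $f_i:\mathbb R^d\to\mathbb R$. All agents seek the minimizer $\mathbf x^\star$ of $f=\frac1n\sum_if_i$.

The network is a sequence of nonnegative doubly stochastic matrices $W(t)$, fixed in advance and unknown to the agents. For $i\ne j$, the link $j\to i$ is active in round $t$ if $W_{ij}(t)>0$. Inactive links carry nothing.

In each round, agent $j$ chooses one bit $a_j\in\{-1,1\}$. Each active link $j\to i$ produces an output $Y_{ij}\in\{-1,1\}$ and a feedback bit $F_{ij}\in\{-1,1\}$. Agent $i$ then observes
$$\sum_{j\ne i}W_{ij}Y_{ij},\qquad \sum_{\ell\ne i}W_{\ell i}F_{\ell i},\qquad W_{ii}.\tag{1}$$
As in [2], it receives a noisy weighted sum of its neighbors' messages and is not told who sent them.

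An *algorithm* is any rule that chooses each agent's bits and final estimate $\mathbf x_i(T)$ from its function and its past observations. It may use identifiers, private and shared randomness, unlimited computation, and all parameters in the assumptions below.

Our algorithms are built on one recursion. Agent $i$ holds a real number $z_i$, clips it to $\beta_i\in[-1,1]$, and sends an independent random bit $a_i$ with mean $\beta_i$. It then updates
$$z_i\leftarrow z_i+\gamma\sigma\Big(\sum_{j\ne i}W_{ij}Y_{ij}-\sum_{\ell\ne i}W_{\ell i}\hat Y_{\ell i}\Big),\qquad \hat Y_{\ell i}=F_{\ell i}+\frac{2p}{\sigma}a_i .\tag{2}$$
Here $\gamma$ is a step-size, and $\sigma,p$ are the channel parameters defined next. The update is computable from (1). Each sender subtracts its estimate of what its receivers added, so exact feedback preserves $\sum_iz_i$.

### B. Assumptions

*Assumption 1 (**Channel Assumption**):* For some $\sigma\ge1$ and $p\in[0,1/2]$, the output $Y_{ij}$ equals $a_j$ flipped with probability $(1-1/\sigma)/2$. The feedback $F_{ij}$ equals $Y_{ij}$ flipped with probability $p$. All flips are independent.

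Thus $\mathbb E[Y_{ij}\mid a_j]=a_j/\sigma$, and a link has capacity $\Theta(\sigma^{-2})$. The case $p=0$ is exact feedback. The case $p=1/2$ is no feedback, and our proofs then remain valid with $F$ replaced by $0$ in (2). The case $\sigma=1$, $p=0$ is one-bit quantization.

*Assumption 2 (**Connectivity Assumption**):* There is $\chi\ge1$ such that, for every $\gamma\in(0,1/2]$, the product of any $\lceil\chi/\gamma\rceil$ consecutive matrices
$$A(t)=(1-\gamma)I+\gamma W(t),$$
with later rounds on the left, is within $1/2$ of $\frac1n\mathbf 1\mathbf 1^T$ in operator norm.

If $\|W(t)-\frac1n\mathbf 1\mathbf 1^T\|^2\le1-1/\chi'$ for all $t$, as in [5], then $\chi=2\chi'$ works. For the $B$-connected networks of [1] with uniform stationary distribution and nonzero weights at least $\eta$, [2, Lemma 1] gives $\chi=\mathcal O(Bn^3/\eta)$.

*Assumption 3 (**Objective Function Assumptions**):* Each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient. Moreover, $\|\mathbf x^\star\|\le R$ and $\|\nabla f_i(0)\|\le LR$ for all $i$. We set $\kappa=L/\mu$.

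### C. Main Results and Discussion

Let $T^\star(\epsilon)$ be the least $T$ for which some algorithm guarantees
$$\max_i\mathbb E\|\mathbf x_i(T)-\mathbf x^\star\|^2\le\epsilon R^2$$
for all networks and functions that satisfy the assumptions. Put $\Lambda=\ln(end\kappa\chi\sigma)$ and
$$\mathcal T=d\sigma^2\chi\Big[1+p\chi\Big(1+\min\Big\{n,\frac1{n\epsilon}\Big\}\Big)\Big]\ln\frac1\epsilon .$$

**Strongly Convex Objectives.**

*Theorem 1:* Under Assumptions 1–3, for every $\epsilon\in(0,1/2]$,
$$T^\star(\epsilon)\le C\kappa^3\Lambda^{10}\,\mathcal T .$$
If, in addition, $\sigma\ge2$, $n\ge4$, $\epsilon\le1/400$, and $\chi$ exceeds an absolute constant, then
$$T^\star(\epsilon)\ge c\,\mathcal T/\ln n .$$

*Theorem 2:* Under Assumptions 1–3, for every $\epsilon\in(0,1/2]$,
$$T^\star(\epsilon)\le C\Lambda^{10}\,d\sigma^2\chi(1+pn\chi)\sqrt\kappa\,\ln\frac1\epsilon .$$

The algorithms behind these bounds use neither identifiers nor shared randomness. The factor $\Lambda$ does not depend on $\epsilon$, so the dependence on $\ln(1/\epsilon)$ is linear.

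*Remark 1:* Take bounded $\kappa$ and $\epsilon\le n^{-2}$ in the range of Theorem 1. Up to powers of $\Lambda$, feedback errors slow the best algorithm by the factor $1+pn\chi$. Feedback that errs one percent of the time is therefore of the same order of value as no feedback.

*Remark 2:* For $p\le1/(n\chi)$, Theorem 2 uses as many noisy bits per agent as the optimal first-order methods of [5] use exact real numbers, up to the factor $C\sigma^2\Lambda^{10}$. In this sense the conclusion of [1] holds at the accelerated linear rate, with one-bit messages on active links only.

*Remark 3:* Without feedback there are three regimes. Omitting $d\sigma^2$ and powers of $\Lambda$, the optimal time for bounded $\kappa$ is $\chi^2$ for $\epsilon\ge1/n$. It is $\chi^2/(n\epsilon)$ for $n^{-2}\le\epsilon\le1/n$, and $n\chi^2\ln(1/\epsilon)$ for smaller $\epsilon$. The familiar $1/T$ law is thus optimal in the middle range, after which the error falls exponentially.

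**Convex Objectives.**

*Corollary 1:* Let Assumptions 1–3 hold with convexity in place of strong convexity, for some minimizer $\mathbf x^\star$, and let $\epsilon\in(0,1/2]$. Then every agent can achieve $\mathbb E f(\mathbf x_i(T))-f(\mathbf x^\star)\le\epsilon LR^2$ with
$$T\le C\,d\sigma^2\chi(1+pn\chi)\,\epsilon^{-1/2}\ln^{11}(end\chi\sigma/\epsilon).$$

## III. Proofs and Discussions

Propositions 1 and 2 turn the network into a reliable device for counting. Lemma 2 and Proposition 3 give the converse. Both directions use the following inequality.

*Lemma 1:* Let $W$ be doubly stochastic, $\gamma\in(0,1/2]$, and $A=(1-\gamma)I+\gamma W$. Then $\|x\|^2-\|Ax\|^2\ge\gamma\mathcal E_W(x)$, and the same holds for $A^T$.

*Proof:* Since $\|Wx\|\le\|x\|$,
$$\|Ax\|^2\le\big((1-\gamma)^2+\gamma^2\big)\|x\|^2+2\gamma(1-\gamma)x^TWx=\|x\|^2-2\gamma(1-\gamma)\mathcal E_W(x).$$
Also $\mathcal E_{W^T}=\mathcal E_W$. ■

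The first proposition is an averaging routine. Channel noise reported by feedback moves mass only across links, and Lemma 1 bounds its total effect independently of $\chi$. Only unreported noise changes the sum.

*Proposition 1:* Let Assumptions 1 and 2 hold, and let $\nu,\delta\in(0,1/2]$. Put
$$\Gamma=1+p\chi+\frac{p\chi}{n\nu^2}+\frac1{n\nu},\qquad \lambda=\ln\frac{en\chi\sigma}{\nu\delta}.$$
Starting in any round from inputs $u_i\in[0,1]$, the agents can run a fixed number of rounds, at most $C\sigma^2\chi\Gamma\lambda^7$, after which, with probability at least $1-\delta$, every agent knows $\bar u$ to within $\nu$.

*Proof:* Set
$$K=\lceil\log_2(1/\nu)\rceil,\quad J=2K+1,\quad \zeta=\frac1{7J},\quad H=\lceil\log_2(\sqrt n/\zeta)\rceil .$$
Each of $K,J,1/\zeta,H$ is at most $C\lambda$. For a large absolute constant $C_0$, let
$$\gamma=\frac1{C_0\sigma^2\Gamma\lambda^4},\qquad M=H\lceil\chi/\gamma\rceil\le\frac{2H\chi}\gamma .$$
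A *stage* consists of $M$ rounds of (2), numbered $0,\dots,M-1$.

*Step 1: one stage.* Suppose that $|z_i(0)|\le1/2$ for all $i$. We claim that, with probability at least $1-\delta/(JK)$,
$$\max_i|z_i(M)-\bar z(0)|\le\zeta,\qquad|\bar z(M)-\bar z(0)|\le\zeta\nu/4 .\tag{3}$$

Given $a_j$, the difference $Y_{ij}-F_{ij}$ has mean $2pa_j/\sigma$ and second moment $4p$. Hence $Y_{ij}-\hat Y_{ij}$ has mean zero, variance at most $4p$, and absolute value at most $3$. So (2) reads
$$z(s+1)=z(s)+\gamma(W(s)-I)\beta(s)+e(s),$$
where $e(s)$ is a martingale difference. Define $\tilde z(s+1)=A(s)\tilde z(s)+e(s)$ with $\tilde z(0)=z(0)$. The two processes agree as long as $\tilde z$ stays in $[-1,1]^n$.

For a deterministic probability vector $v$, we have $v^Te(s)=\sum_jX_j$, where
$$X_j=\gamma\sigma\sum_{\ell\ne j}W_{\ell j}\Big[(v_\ell-v_j)\big(Y_{\ell j}-\beta_j/\sigma\big)+v_j\big(Y_{\ell j}-\hat Y_{\ell j}\big)\Big].$$
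Given the past, the $X_j$ are independent and centered, and $|X_j|\le5\gamma\sigma$. The columns of $W$ sum to one, so Jensen's inequality gives
$$\sum_j\operatorname{Var}X_j\le\gamma^2\sigma^2\big(4\mathcal E_s(v)+8p\|v\|^2\big).\tag{4}$$

Fix an agent $i$ and a time $t\le M$. The noise in $\tilde z_i(t)$ is $\sum_{s<t}v(s)^Te(s)$, where $v(t-1)$ is the $i$th unit vector and $v(s-1)=A(s)^Tv(s)$. These are deterministic probability vectors. By Lemma 1,
$$\gamma\sum_{s<t}\mathcal E_s(v(s))\le\sum_{s<t}\big(\|v(s)\|^2-\|v(s-1)\|^2\big)\le1 .$$
By (4), the conditional variances therefore sum to at most
$$\gamma\sigma^2(4+16p\chi H)\le\frac C{C_0\lambda^3}.$$
The increments are at most $5/(C_0\lambda^4)$.

For the mean, take $v=\mathbf 1/n$ in every round. The variances now sum to at most $16\gamma\sigma^2p\chi H/n\le C\nu^2/(C_0\lambda^3)$. The increments are at most $3\gamma\sigma/n\le3\nu/(C_0\lambda^4)$.

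Freedman's inequality [19] states that a martingale with increments at most $b$ and total conditional variance at most $V$ deviates by $x$ with probability at most $2\exp(-x^2/(2V+2bx/3))$. Apply it with $x=\zeta/2$ for each pair $(i,t)$, and with $x=\zeta\nu/4$ for the mean. Each of these $nM+1$ events has probability at most $2e^{-cC_0\lambda}$. Since $M\le C_0e^{C\lambda}$, their union has probability at most $\delta/(JK)$ when $C_0$ is large.

The noiseless part of $\tilde z$ stays in $[-1/2,1/2]^n$. Outside the union, therefore, no clipping occurs and $z=\tilde z$. By Assumption 2, the noiseless part ends within $2^{-H}\sqrt n/2\le\zeta/2$ of $\bar z(0)$. This proves (3).

*Step 2: zooming.* The agents perform $J$ runs, indexed by $r=0,\dots,J-1$. Each run starts from $w_i=u_i$ and the center $o_i=1/2$. For $k=0,\dots,K-1$, agent $i$ does the following:

1. It sets $z_i=2^k(w_i-o_i)$ and performs a stage.
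2. It sets $w_i=o_i+2^{-k}z_i$.
3. It replaces $o_i$ by the point of the grid $2^{-k-1}(\mathbb Z+r/J)$ nearest to $w_i$.

Every stage thus starts with $|z_i|\le1/2$. The agent finally outputs the median of its $J$ terminal values of $w_i$.

Suppose that the centers agree and (3) holds in stages $0,\dots,k$ of a run. The mean of $w$ then drifts by at most $\zeta\nu/2$ in total. Since $\nu/2<2^{-K}$, after stage $k$ we have
$$|w_i-\bar u|\le\zeta2^{-k}+\zeta\nu/2\le3\zeta\,2^{-k-1}.\tag{5}$$
The new centers agree unless a rounding boundary lies within $3\zeta2^{-k-1}$ of $\bar u$.

For fixed $k$, the boundaries of the $J$ grids are distinct and spaced $2^{-k-1}/J$ apart. As $3\zeta<1/(2J)$, at most one run has such a boundary. Hence at least $K+1$ runs have none at any level. With probability at least $1-\delta$, all stages of these runs satisfy (3), and by (5) these runs end within $\nu$ of $\bar u$. So does each agent's median. The number of rounds is $JKM\le C\sigma^2\chi\Gamma\lambda^7$. ■

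A *counting protocol* is a deterministic procedure in which, at each step, every agent computes a bit from its own data and the earlier counts, and all agents learn how many of the bits equal one. The next proposition simulates such a protocol with exponentially small failure probability.

*Proposition 2:* Under Assumptions 1 and 2, a counting protocol with $K$ steps can be simulated in $CK\sigma^2\chi(1+pn\chi)\Lambda^8$ rounds. All agents obtain its correct transcript with probability at least $1-2^{-4K}$.

*Proof:* Choose a prime $q$ with $n(n+1)<q\le2n(n+1)$.

*Step 1: a linear tree code.* Given $\mathbf b_0,\mathbf b_1,\ldots\in\mathbb F_q^4$, encode a sequence $s$ over $\mathbb F_q$ by $\mathbf c_t(s)=\sum_{k\le t}s_k\mathbf b_{t-k}$. Draw the $\mathbf b_t$ independently and uniformly. If $s_1\ne0$, then $\mathbf c_1(s),\dots,\mathbf c_\ell(s)$ are independent and uniform. At least half of them vanish with probability at most $2^\ell q^{-2\ell}$. A union bound over $s$ and $\ell$ gives $\sum_{\ell\ge1}(2/q)^\ell<1$.

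We may therefore fix a code with the following property. If two sequences first differ at position $k$, their codewords differ in more than half of the positions of $[k,t]$, for every $t\ge k$.

*Step 2: a shared record.* There are $4K$ *periods*. In period $t$, agent $i$ chooses a symbol $s_t^{(i)}\in\{0,1,n+1\}$. Let $\Sigma_t=\sum_is_t^{(i)}$, which is less than $q$. By linearity,
$$\sum_i\mathbf c_t(s^{(i)})=\mathbf c_t(\Sigma).$$
The agents compute this sum by counting each of the $4\lceil\log_2q\rceil$ binary digits of their code symbols. Each count applies Proposition 1 with $\nu=1/(3n)$ and $\delta=2^{-64}/(4\lceil\log_2q\rceil)$, and then rounds. Here $\Gamma\le C(1+pn\chi)$ and $\lambda\le C\Lambda$, which gives the stated number of rounds.

Call a period *faulty* if some agent obtains a wrong sum. Given the past, this has probability at most $2^{-64}$. More than $K/8$ periods are therefore faulty with probability at most $2^{4K}2^{-8K}$. Assume from now on that this does not happen.

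Call time $t$ *clean* if at most a quarter of the periods in $[k,t]$ are faulty, for every $k\le t$. Time $0$ is clean. Working from right to left, we can cover the unclean times by disjoint intervals in which more than a quarter of the periods are faulty. So at most $K/2$ times are unclean.

At time $t$, each agent looks for a sequence whose codeword disagrees with its received values in at most a quarter of every interval $[k,t]$. If there is none, it takes the zero sequence. At a clean time, $(\Sigma_1,\dots,\Sigma_t)$ qualifies, and Step 1 shows that no other sequence does.

*Step 3: undoing mistakes.* A sequence of sums defines a stack. A sum at most $n$ is pushed as a count, and a larger sum pops the top entry, if any. Extend the protocol beyond step $K$ by zero bits.

Each agent builds the stack from its decoded sequence. For each entry, it checks whether its own symbol in the corresponding period was the bit that the protocol prescribes, given the entries below. If every check passes, it sends the next prescribed bit. Otherwise it sends $n+1$.

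In the true stack, call an entry *valid* if every agent's check of it passes. Let $\phi$ be the length of the longest valid prefix minus the number of remaining entries. After a clean time, either the whole stack is valid and a valid entry is pushed, or some agent sends $n+1$ and an entry above the valid prefix is popped. In both cases $\phi$ increases by one. After any other time, it decreases by at most one.

Thus $\phi\ge t-K$ at time $t$. For $t>2K$, the first $K$ entries are valid, so they form the correct transcript. Most times in $(2K,4K]$ are clean. Each agent therefore recovers the transcript by a majority vote over its stacks at those times. ■

We now construct the networks for the converse. Each is a fixed network, except that some agents are occasionally inserted into a link without its endpoints noticing.

Call a symmetric doubly stochastic matrix $G$ an *expander* if its nonzero entries are at least $c$ and $\mathcal E_G(x)\ge c\|x-\bar x\mathbf 1\|^2$. Such matrices exist in every dimension, because bounded-degree expander graphs do [20].

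Split the agents into a *core* of $m\ge2$ agents, arranged on a directed cycle, and an *outside* set. The nominal network has no links between the two sets.

- On the core it is $\frac12(\Pi+G)$. Here $\Pi$ is the cyclic shift, and $G$ is an expander whose weights between cycle neighbors have been moved to the diagonal. The cycle makes up for those edges, so $\mathcal E$ still dominates $c$ times the sum of squared deviations on the core.
- On the outside it is $\frac12(I+G')$, with $G'$ specified below.

To *splice* an outside agent $s$ into a cycle link $u\to u'$, delete that link, lower $W_{ss}$ by $1/2$, and add the links $u\to s$ and $s\to u'$ with weight $1/2$. The matrix remains doubly stochastic. We use two types of network.

- **Type I.** The outside has $k\le n/2$ agents, and $G'=I$. All of them are *visitors*. Each owns $\lfloor m/k\rfloor$ cycle links, and these sets of links are disjoint.
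- **Type II.** Here $n\ge4$, $m=2$, and $G'$ is an expander. There is $k=1$ visitor, which owns one cycle link.

Divide time into windows of $B$ rounds. A *slot* of a visitor is a pair consisting of a link it owns and a round of the window. Let $S$ be the number of slots per visitor. In each window, each visitor is spliced into one of its slots, drawn uniformly and independently in advance.

Every realization has bounded degree, has nonzero weights at least $c$, and is $2B$-connected in the sense of [1].

*Lemma 2:* Every realization of either type satisfies Assumption 2 with $\chi=CB$.

*Proof:* Partition the agents into blocks $V_0,\dots,V_k$. In Type I, $V_0$ is the core and the other blocks are the visitors. In Type II, $V_0$ is the outside and $V_1$ is the core. In both cases $|V_0|\ge k$, and $|V_b|\le2$ for $b\ge1$. Write $\bar x_b$ for the mean of $x$ on $V_b$.

A splice replaces a link by a path of two links, so splicing at most halves $\mathcal E_t$. In every round, therefore,
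$$\sum_{b\ge0}\sum_{i\in V_b}(x_i-\bar x_b)^2\le C\mathcal E_t(x).\tag{6}$$

Number the rounds of a window $1,\dots,B$. Let $x(t+1)=A(t)x(t)$ with $\bar x(1)=0$, and put $\mathcal D=\sum_{t=1}^B\mathcal E_t(x(t))$.

Block $b\ge1$ meets $V_0$ in a single round $t_b$. In that round it has one incoming link, from some $u_b\in V_0$, and one outgoing link, from some $w_b\in V_b$. Both have weight $1/2$, and the $u_b$ are distinct. Let $\delta_b=x_{w_b}(t_b)-x_{u_b}(t_b)$. The incoming links and (6) give $\sum_b\delta_b^2\le C\mathcal D$.

The sum of $x$ over $V_0$ changes only by the amounts $\gamma\delta_b/2$. By the Cauchy–Schwarz inequality,
$$k\max_t\big(\bar x_0(t)-\bar x_0(1)\big)^2\le\frac{k^2}{|V_0|^2}\sum_b\delta_b^2\le C\mathcal D .$$
Also $\bar x_b(1)=\bar x_b(t_b)$ for $b\ge1$, so
$$\bar x_b(1)-\bar x_0(1)=(\bar x_b-x_{w_b})(t_b)+\delta_b+(x_{u_b}-\bar x_0)(t_b)+\big(\bar x_0(t_b)-\bar x_0(1)\big).$$
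For each of the four terms, the squares sum over $b$ to at most $C\mathcal D$. Using (6) in round $1$, we obtain
$$\|x(1)\|^2\le\|x(1)-\bar x_0(1)\mathbf 1\|^2\le C\mathcal D .$$
Lemma 1 now gives $\|x(B+1)\|^2\le(1-c\gamma)\|x(1)\|^2$. No round increases the norm, so any $\lceil CB/\gamma\rceil$ consecutive rounds halve it. ■

The *view* of the core is the list of pairs $(F,Y)$ on all its nominal links. On a spliced link $u\to u'$, we record the feedback obtained by $u$ and the output received by $u'$. Let $\Omega$ collect all the randomness used by the algorithm.

*Proposition 3:* Let Assumption 1 hold with $\sigma\ge2$. Suppose that the outside agents' functions depend on a random variable $\xi$, independent of $\Omega$, the network, and the flips, and that the core's functions are fixed. For any algorithm on either type of network, the view $\mathcal V$ over $N$ windows satisfies
$$I(\xi;\mathcal V\mid\Omega)\le\frac{Nk}{\sigma^2}\min\Big\{1,\frac4{pS}\Big\}.$$

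*Proof:* The core's bits are functions of $\Omega$ and its earlier view. Fix a window, and condition on $\mathcal H$, which consists of $\xi$, $\Omega$, everything before the window, and the flips on links within the outside during the window.

Until its splice, a visitor receives nothing that depends on the core's activity in this window. So $\mathcal H$ determines the bit $a_e$ that the visitor sends if its slot $e$ is chosen. After its splice, the visitor has no further effect on the core in this window.

Let $P$ be the law of this window's view given $\mathcal H$. Let $Q$ be the law obtained when the visitors' outputs are replaced by fair bits. The law $Q$ depends only on $\Omega$ and the earlier view. By the chain rule and the variational bound on mutual information, the window contributes at most $\mathbb E\,\mathrm{KL}(P\|Q)$.

Given the chosen slots, $P$ and $Q$ differ only in the conditional laws of $k$ bits, each with divergence at most $\sigma^{-2}$. By convexity, $\mathrm{KL}(P\|Q)\le k/\sigma^2$.

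For the second bound, let $p>0$, and let $P_0$ be the law of the view without splices. Let $\pi_e(y)$ be the probability that an unspliced slot $e$ has output $y$, given its input and its feedback bit. Since $\sigma\ge2$,
$$\pi_e(y)\ge\frac{1-1/\sigma}2\,p\ge\frac p4 .$$
A splice at $e$ leaves the law of the feedback bit unchanged and replaces $\pi_e(y)$ by $(1+a_ey/\sigma)/2$. For a visitor $s$, define the following sums over its slots:
$$\ell_s=\frac1S\sum_e\frac1{2\pi_e(Y_e)}\ge\frac12,\qquad h_s=\frac1S\sum_e\frac{a_eY_e}{2\pi_e(Y_e)} .$$
Averaging over the independent choices of slots gives
$$\frac{dP}{dP_0}=\prod_s\Big(\ell_s+\frac{h_s}\sigma\Big),\qquad\frac{dQ}{dP_0}=\prod_s\ell_s .$$

Let $P_s$ be the law in which only the splice of $s$ is omitted, so that $dP/dP_s=\ell_s+h_s/\sigma$. Under $P_s$, order the slots of $s$ by round, and arbitrarily within a round. The terms $a_eY_e/(2\pi_e(Y_e))$ are then martingale differences, with conditional second moments $\frac14\sum_y1/\pi_e(y)\le2/p$. Hence $\mathbb E_{P_s}h_s=0$ and $\mathbb E_{P_s}h_s^2\le2/(pS)$. Using $\ln(1+x)\le x$,
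$$\mathrm{KL}(P\|Q)\le\sum_s\mathbb E_P\frac{h_s}{\sigma\ell_s}=\sum_s\mathbb E_{P_s}\Big[\frac{h_s}\sigma+\frac{h_s^2}{\sigma^2\ell_s}\Big]\le\frac{4k}{\sigma^2pS}.$$
Summing over the windows proves the proposition. ■

We prove Theorem 2 first, because Theorem 1 uses it.

*Proof of Theorem 2:* We write Nesterov's method [21] as a counting protocol. Put $\alpha=\kappa^{-1/2}$ and $\rho=1-\alpha/4$. Starting from $\mathbf x_0=\mathbf z_0=0$, iterate
$$\mathbf y_k=\frac{\mathbf x_k+\alpha\mathbf z_k}{1+\alpha},\quad \mathbf x_{k+1}=\mathbf y_k-\frac{\mathbf g_k}L,\quad \mathbf z_{k+1}=(1-\alpha)\mathbf z_k+\alpha\mathbf y_k-\frac\alpha\mu\mathbf g_k .$$
Let $\Psi_k=f(\mathbf x_k)-f(\mathbf x^\star)+\frac\mu2\|\mathbf z_k-\mathbf x^\star\|^2$, so that $\Psi_0\le LR^2$.

First suppose that $\mathbf g_k=\nabla f(\mathbf y_k)$. Let $\mathbf w=(1-\alpha)\mathbf z_k+\alpha\mathbf y_k-\mathbf x^\star$, which satisfies
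$$\alpha\mathbf w=(1-\alpha)(\mathbf y_k-\mathbf x_k)+\alpha(\mathbf y_k-\mathbf x^\star).$$
Then
$$\Psi_{k+1}\le f(\mathbf y_k)-f(\mathbf x^\star)+\tfrac\mu2\|\mathbf w\|^2-\langle\mathbf g_k,\alpha\mathbf w\rangle\le(1-\alpha)\Psi_k .$$
The first inequality uses smoothness. The second uses convexity of $f$ between $\mathbf y_k$ and $\mathbf x_k$, strong convexity between $\mathbf y_k$ and $\mathbf x^\star$, and convexity of $\|\cdot\|^2$.

The function $\sqrt{f-f(\mathbf x^\star)}$ is $\sqrt{L/2}$-Lipschitz. For a general $\mathbf g_k$, Minkowski's inequality therefore gives
$$\sqrt{\Psi_{k+1}}\le(1-\alpha/2)\sqrt{\Psi_k}+\|\mathbf g_k-\nabla f(\mathbf y_k)\|/\sqrt L .$$
Suppose that each coordinate of $\mathbf g_k$ is accurate to within $\Delta_k=\alpha LR\rho^k/(4\sqrt d)$. Induction then gives $\Psi_k\le LR^2\rho^{2k}$. Hence $\mathbf x_k,\mathbf y_k,\mathbf z_k$ all lie within $\sqrt{2\kappa}R\rho^k$ of $\mathbf x^\star$.

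To produce $\mathbf g_k$, agent $i$ maintains an estimate $\hat{\mathbf g}_i$ of $\nabla f_i(\mathbf y_k)$. All agents know the average of these estimates and a bound $\Delta$ on every coordinate error. Initially $\hat{\mathbf g}_i=0$ and $\Delta=LR$.

To halve $\Delta$, each agent moves each coordinate of $\hat{\mathbf g}_i$ by $\Delta/2$ in the direction of the true value. One count per coordinate, of the agents that moved up, reveals the new average. The agents repeat this until $\Delta\le\Delta_k$ and use the average as $\mathbf g_k$. After the step, $\Delta=\Delta_k+2\sqrt{2\kappa}LR\rho^k$ is a valid bound at $\mathbf y_{k+1}$. So each iteration needs at most $Cd\ln(2d\kappa)$ counts, on a schedule fixed in advance.

After $\lceil2\sqrt\kappa\ln(4\kappa/\epsilon)\rceil$ iterations, the squared error is at most $\epsilon R^2/2$. The protocol has $K\le Cd\sqrt\kappa\Lambda^2\ln(1/\epsilon)$ steps. Pad it, if necessary, so that $2^{-4K}\le\epsilon/8$. Simulate it by Proposition 2, and project the outputs onto the ball of radius $R$. A failure causes squared error at most $4R^2$, so the mean-square error is at most $\epsilon R^2$. ■

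*Proof of Theorem 1:*

*Upper bound.* For $\epsilon<n^{-2}$, apply Theorem 2. Now let $\epsilon\ge n^{-2}$.

Kashin's theorem [22] provides an absolute constant $K_0\ge1$ and a $d\times2d$ matrix $U$ with $\|U\|\le1$ such that every $\mathbf u\in\mathbb R^d$ equals $U\mathbf a$ for some $\mathbf a$ with $\|\mathbf a\|_\infty\le K_0\|\mathbf u\|/\sqrt d$. Applying Proposition 1 to the $2d$ rescaled coefficients averages vectors of norm at most $2R$ with Euclidean error at most $6K_0R\nu$.

Start from $\mathbf x_i=0$. In each iteration, the agents average the vectors $\mathbf x_j-\nabla f_j(\mathbf x_j)/L$ in this way and project the results onto the ball of radius $R$. Each map $\mathbf x\mapsto\mathbf x-\nabla f_j(\mathbf x)/L$ is a $(1-1/\kappa)$-contraction, so these vectors have norm at most $2R$. The average of the maps fixes $\mathbf x^\star$. Thus, if all calls succeed, $E=\max_i\|\mathbf x_i-\mathbf x^\star\|$ satisfies
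$$E_{\mathrm{new}}\le(1-1/\kappa)E+6K_0R\nu .$$

Take $I_0=\lceil\kappa\ln(4/\sqrt\epsilon)\rceil$ iterations, with $\nu=\sqrt\epsilon/(24K_0\kappa)$ and $\delta=\epsilon/(16dI_0)$. With probability at least $1-\epsilon/8$, the final error is at most $\sqrt\epsilon R/2$. It is always at most $2R$, so the mean-square error is at most $\epsilon R^2$. Since $\epsilon\ge n^{-2}$,
$$\lambda\le C\Lambda,\qquad\Gamma\le C\kappa^2\Big[1+p\chi\Big(1+\frac1{n\epsilon}\Big)\Big].$$
The $2dI_0$ calls therefore take at most $C\kappa^3\Lambda^7\mathcal T$ rounds.

*Lower bound.* Choose $B=\lfloor c\chi\rfloor\ge1$, so that all our networks satisfy Assumption 2 by Lemma 2. Let $\xi$ be uniform on $[-R/\sqrt d,R/\sqrt d]^d$. Give the core agents the function $\frac\mu2\|\mathbf x\|^2$ and the outside agents $\frac\mu2\|\mathbf x-\xi\|^2$. Assumption 3 holds, and $\mathbf x^\star=(n-m)\xi/n$.

Suppose that an algorithm reaches error $\epsilon R^2$ in $T$ rounds, and let $N=\lceil T/B\rceil$. A core agent's output is a function of $(\mathcal V,\Omega)$. After rescaling, it estimates $\xi$ with mean-square error at most $n^2\epsilon R^2/(n-m)^2$. The Gaussian maximum-entropy bound and $2\pi e<20$ give
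$$I(\xi;\mathcal V\mid\Omega)\ge\frac d2\ln\frac{(n-m)^2}{5n^2\epsilon}.\tag{7}$$

In Type II, $k=1$, $S=B$, and $n-m\ge n/2$. As $\epsilon\le1/400$, the right side of (7) is at least $\frac d4\ln(1/\epsilon)$. Proposition 3 yields
$$N\ge\frac{d\sigma^2}4\max\Big\{1,\frac{pB}4\Big\}\ln\frac1\epsilon .$$
In particular $N\ge2$, so $N\le2T/B$. Therefore
$$T\ge c\,d\sigma^2\chi(1+p\chi)\ln\frac1\epsilon .\tag{8}$$

In Type I, take $k=\lceil4n\sqrt\epsilon\rceil\le n/2$. Then $n-m=k$ and $S\ge Bn/(4k)$. Proposition 3 and (7) give
$$\frac{2T}B\ge N\ge\frac{d\sigma^2pnB}{32k^2}\ln\frac{k^2}{5n^2\epsilon}.$$
Here $n/k^2\ge\frac1{25}\min\{n,1/(n\epsilon)\}$. The logarithm is at least $\max\{1,\ln\frac1{5n^2\epsilon}\}$, which is at least $c\ln(1/\epsilon)/\ln n$. Hence
$$T\ge c\,d\sigma^2p\chi^2\min\Big\{n,\frac1{n\epsilon}\Big\}\frac{\ln(1/\epsilon)}{\ln n}.\tag{9}$$
Adding (8) and (9) proves the lower bound. ■

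*Proof of Corollary 1:* Add $\frac{\epsilon L}2\|\mathbf x\|^2$ to every $f_i$. The new functions are $2L$-smooth and $\epsilon L$-strongly convex, and the new minimizer $\mathbf x'$ has norm at most $R$. For every $\mathbf x$,
$$f(\mathbf x)-f(\mathbf x^\star)\le\epsilon LR^2/2+L\|\mathbf x-\mathbf x'\|^2 .$$
Apply Theorem 2 with accuracy $\epsilon/2$. ■

## IV. Scope of the Results

The converse remains valid if agents observe each link separately, since the view already contains this information. It does require that links not reveal the sender, that there be no noiseless idle symbol, and that the network can change after every bit. The upper bounds require a doubly stochastic network that does not react to the agents' random choices.

We count communication rounds only. The tree-code decoder is not claimed to be efficient, the logarithmic factors are not optimized, and we do not determine the optimal dependence on $\kappa$.
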